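\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Vb}{V^{\mathrm{b}}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\sloppy

\title{Regret in Constrained Multi-armed Bandit Problems with a Known Optimal Value: Almost Instance Optimality on Regular Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the expected regret of constrained multi-armed bandits with rewards and costs in $[0,1]$ when the optimal value is known. We construct a deterministic algorithm that uses only the optimal value and the cost limit, and whose regret is bounded over infinite horizon. We compare it with the best algorithm that is told the horizon and all of the arm distributions, but not their labels. For every horizon and every instance satisfying a likelihood-ratio regularity condition, its regret averaged over the labelings is at most a constant times that benchmark, plus one term of order $g^{-1}\log\log(e^e/g)$, where $g$ is the smallest positive gap. The constant depends only on the regularity parameter. The condition covers, in particular, all unconstrained Bernoulli bandits with means in $[1/4,3/4]$. Up to the same additive term, the order of both regrets is given by an explicit formula involving an entropy of the gaps. We also show that no horizon-free algorithm can avoid the additive term, even with two arms.
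\end{abstract}

\section{Introduction}

In a constrained multi-armed bandit (CMAB) problem~\cite{chang18,chang20}, a player repeatedly selects an arm from a finite set $A$. A play of $a$ returns a reward $X$ and a cost $Y$. The pair is drawn, independently of the past, from an unknown law $\nu_a$ on $[0,1]^2$ with means $\mu_a$ and $C_a$. Given a cost limit $C\in[0,1]$, the arm is \emph{feasible} if $C_a\le C$, and we assume that some arm is feasible. The \emph{optimal value} $\mu^*$ is the largest mean reward of a feasible arm, and $A_f^*$ is the set of feasible arms attaining it. The unconstrained problem is the case $Y\equiv0$. An algorithm $\pi$ chooses the arm $I_t$ from the history before time $t$. As in~\cite{chang20}, it is \emph{asymptotically optimal} if $\Pr\{I_t\in A_f^*\}\to1$.

Chang~\cite{chang20} observed that once $\mu^*$ is known, optimality becomes one more threshold condition, so that a single index can handle both reward and cost. His algorithm CAPT uses such an index to output an approximately optimal set of arms. He proposed the known-value setting as a baseline for the complexity of CMAB. He left the expected regret open, noting that its usual definition can be negative and that infeasibility should be penalized. We use the penalty of Chen \emph{et al.}~\cite{safe}. The \emph{gap} of an arm and the \emph{regret} are
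\[
g_a:=\max\{\mu^*-\mu_a,\;C_a-C\}\in[0,1],\qquad R_T:=\sum_{t=1}^T E[g_{I_t}].
\]
The gap vanishes exactly on $A_f^*$, and $R_T$ bounds both the lost reward and the total constraint violation. We assume that some gap is positive and write $g_{\min}$ for the smallest positive gap.

This note asks how much the single number $\mu^*$ is worth. Let $\bar R_T$ be the regret averaged over all $|A|!$ labelings of the arms. Let $R_T^*$ be the infimum of $\bar R_T$ over all algorithms, including randomized ones, taken separately for each instance and each $T$. Thus $R_T^*$ is the regret of an \emph{informed} player, who knows the horizon and every distribution and lacks only the labels. Define
\[
\phi(g):=\frac{\log\log(e^e/g)}{g},\qquad L_T:=\max_{a:\,g_a>0}\min\{Tg_a,\phi(g_a)\}.
\]
The term $L_T$ is the contribution of one arm. It is at most $\phi(g_{\min})$ and at most $\sqrt{T\log\log(e^eT)}$, whatever the number of arms.

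Our main result is that one deterministic algorithm, given only $\mu^*$ and $C$, satisfies
\begin{equation}\label{eq:main}
\bar R_T\le c\,(\kappa^2R_T^*+L_T)\qquad\text{for all }T\ge1
\end{equation}
on every $\kappa$-regular instance, where $c$ is universal. Regularity is defined in Section~\ref{sec:lower}. It says that arms with small gaps have similar laws, and it holds with $\kappa=4$ for every unconstrained Bernoulli bandit with means in $[1/4,3/4]$. There is no assumption on the shape of the gap profile or the number of optimal arms, and $|A|$ may be much larger than $T$. Knowledge of $\mu^*$ cannot be dropped: the right side of~(\ref{eq:main}) is bounded in $T$, which the lower bound of Lai and Robbins~\cite{lai} rules out when $\mu^*$ is unknown.

Section~\ref{sec:algo} presents the algorithm and bounds its regret by an explicit complexity $\Psi_T$, with no regularity assumption. The bound implies that the algorithm is asymptotically optimal, also when arms are tied or meet the cost limit with equality. Section~\ref{sec:lower} proves the matching lower bound for the informed player on regular instances, which gives~(\ref{eq:main}). It then shows that horizon-free algorithms must pay the term $L_T$.

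\section{Related Works}

Bubeck \emph{et al.}~\cite{bpr} obtained bounded regret from knowledge of $\mu^*$ and a lower bound on the gaps. For two arms with known $\mu^*$ and known gap $g$, their bound is $g+16/g$. When only $\mu^*$ is known, the best bound we are aware of is $O(\sum_{a:g_a>0} g_a^{-1}\log(e/g_a))$, due to Garivier \emph{et al.}~\cite{gms}. Both results concern the unconstrained problem. We replace the logarithm for each arm by an entropy and a single iterated logarithm, and show that both are needed. For CMAB with unknown $\mu^*$, logarithmic regret is obtained in~\cite{safe}.

With many arms, it is best to try only some of them. This has been studied for arms drawn from a reservoir with a power-law tail~\cite{berry,wam,chanhu} and for problems with many optimal arms~\cite{zhu,heide}. Zhu and Nowak~\cite{zhu} use a known optimal value to adapt to the number of optimal arms. These results concern particular families of instances or lose logarithmic factors, whereas~(\ref{eq:main}) is a comparison on each regular instance.

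An entropy of the gaps was introduced by Chen and Li~\cite{chenli} for best-arm identification. After progress by Chen \emph{et al.}~\cite{clq}, their conjecture was settled by Aronow \emph{et al.}~\cite{akl}; see also~\cite{yzz}. That theory counts samples, and its benchmark algorithms must be correct on all instances. Our benchmark has no obligation on other instances, and the loss is the regret at a finite horizon. We borrow two ideas from that work: allocating error probability in proportion to effort under a growing budget~\cite{clq,akl}, and a change of measure on two arms that gives a common reference law~\cite{akl}. Lower bounds for players who know the instance up to a permutation appear in~\cite{sjr,ksj}, and our label-exchange argument adapts~\cite{sjr}. The iterated-logarithm price of an unknown gap goes back to Farrell~\cite{farrell}.

Our index is a one-sided version of those in~\cite{locatelli,chang20}, divided by a factor that depends on the play counts of other arms. Confidence levels of this type were used by Lattimore~\cite{lattimore}. The selection step below is in the spirit of false discovery rate control~\cite{bh}.

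\section{CAPT with Crowding Algorithm}\label{sec:algo}

Logarithms are natural and $\log^+x=\max\{\log x,0\}$. The letter $c$ denotes a positive universal constant that may change from line to line.

\subsection{Algorithm}

List the arms cyclically in the order of their labels. We call the positions $i=1,2,\dots$ of this infinite list \emph{slots}, and write $g_i$ for the gap of the arm in slot $i$. Each slot keeps its own statistics. After $n$ plays with observations $(X_l,Y_l)$, its \emph{shortfall} is
\[
S_i(n):=\max\Bigl\{\sum_{l=1}^n(\mu^*-X_l),\ \sum_{l=1}^n(Y_l-C),\ 0\Bigr\}.
\]
The \emph{level} of $n\ge1$ is $r(n):=\lfloor\log_4n\rfloor$. The algorithm runs in phases, each with a budget $\rho\ge1$. Put
\[
\ell_r(k):=64\Bigl[1+\log^+\frac{\rho}{2^rk}+\log\Bigl(1+\log^+\frac{2^r}{\rho}\Bigr)\Bigr].
\]
Let $k_r$ be the number of slots with at least $4^r$ plays in the current search. The index of a slot with $n$ plays is
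\[
K_i:=\frac{S_i(n)}{\sqrt{n\,\ell_r(k_r)}},\qquad r=r(n).
\]

\noindent\textbf{The CAPT with Crowding (CAPT-C) algorithm}
\begin{itemize}
\item[1.] \textbf{Initialization:} Set $\rho=1$.
\item[2.] \textbf{Loop over phases:}
\begin{itemize}
\item[2.1] \emph{Search.} Discard all statistics. For $i=1,2,\dots$, play slot $i$ until $K_i>1$ and then dismiss it. Stop as soon as the total shortfall $V$ of the dismissed slots is at least $\rho$.
\item[2.2] \emph{Selection.} Among the levels with $k_r\ge1$, let $\hat r$ be the first minimizer of $u_r:=2^{-r}\sqrt{\ell_r(k_r)}$. Let $D$ be the set of slots with at least $4^{\hat r}$ plays.
\item[2.3] \emph{Commitment.} Reset the statistics of the slots in $D$. Play them in rotation until their shortfalls sum to at least $\rho$.
\item[2.4] Replace $\rho$ by $\rho':=\rho+V$.
\end{itemize}
\end{itemize}

A search may never end, and this is how the algorithm eventually settles on an optimal arm. The search is a minimum-index rule if unplayed slots have index $1$ and ties go to the earliest slot. Its test is strict at crowded levels, where leniency would be expensive, and lenient elsewhere. Note that $\rho'\ge2\rho$.

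\subsection{Regret Bound}

An arm lies in \emph{shell} $s\ge0$ if $2^{-s-1}<g_a\le2^{-s}$. For a finitely supported nonnegative sequence $G=(G_s)$ with sum $\|G\|$, define
\begin{equation}\label{eq:gibbs}
\mathcal H(G):=\sum_{s:G_s>0}G_s\log\frac{e\|G\|}{G_s}=\min_{q\ge0,\ \sum q_s\le1}\ \sum_{s:G_s>0}G_s\log\frac e{q_s}.
\end{equation}
This is $\|G\|$ times one plus the entropy of $G/\|G\|$. The second form is Gibbs' inequality. It shows that $\mathcal H$ is monotone, concave and homogeneous.

For $\epsilon\ge0$ let $m(\epsilon):=|\{a:g_a\le\epsilon\}|$. Let $G_s(\epsilon)$ be the sum of $1/g_a$ over the arms of shell $s$ with $g_a>\epsilon$. The complexity of the problem is
\[
\Psi_T:=\min_{\epsilon\ge0}\{T\epsilon+H(\epsilon)\},\qquad H(\epsilon):=\frac{\mathcal H(G(\epsilon))}{m(\epsilon)}.
\]
One may read $H(\epsilon)$ as the regret spent in finding an arm of gap at most $\epsilon$, and $T\epsilon$ as the regret of keeping it.

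\begin{thm}\label{thm:upper}
For every instance with rewards and costs in $[0,1]$ and every $T\ge1$, CAPT-C satisfies
\[
\bar R_T\le c\,(\Psi_T+L_T).
\]
Moreover, under every labeling, $\sup_TR_T\le c\,(\mathcal H(G(0))+\phi(g_{\min}))$. In particular, $\sum_t\Pr\{I_t\notin A_f^*\}<\infty$, so CAPT-C is asymptotically optimal.
\end{thm}

Taking $q_s=1/(2(s+1)^2)$ in~(\ref{eq:gibbs}) shows that the second bound is at most $c\sum_{a:g_a>0}\phi(g_a)$. The proof uses four lemmas, which we precede with some elementary facts about a phase.

Let $N_i$ be the number of search plays of slot $i$ so far. Write $S_i=S_i(N_i)$ and $V=\sum_iS_i$, and call the slot \emph{opened} if $N_i\ge1$. While slot $i$ is tested at level $r$, the count $k_r$ equals $k_{r,i}:=1+|\{j<i:N_j\ge4^r\}|$. Hence $\ell_{r,i}:=\ell_r(k_{r,i})$ is determined before the slot is opened.

Of the two sums in $S_i(n)$, let $Z_i(n)$ be one with mean $ng_i$. Let $\zeta_i(n)$ be the maximum of zero and the two centered sums. Then $Z_i(n)\le S_i(n)\le ng_i+\zeta_i(n)$. By Wald's identity, at any bounded stopping time and for any fixed set of slots,
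\begin{equation}\label{eq:wald}
E\sum_i g_iN_i\le E\sum_iS_i.
\end{equation}
A play raises a shortfall by at most one. So, by the same identity, a commitment has conditional expected regret at most $\rho+1\le2\rho$.

A dismissed slot has $S_i>\sqrt{N_i}$. Therefore, if slot $i$ is opened,
\begin{equation}\label{eq:prefix}
\sum_{j<i}\sqrt{N_j}\le\sum_{j<i}S_j<\rho.
\end{equation}
If $N_i=1$, then $S_i\le1$. If $N_i\ge2$, the slot passed its previous test, so
\begin{equation}\label{eq:last}
S_i\le1+\sqrt{n\,\ell_{r(n),i}},\qquad n=N_i-1.
\end{equation}
For any level $r$, with $x=2^r/\rho$, the definition of $\ell_r$ and~(\ref{eq:last}) give
\begin{equation}\label{eq:crude}
\ell_r(k)\le64\max\{x,1/x\},\qquad S_i\le17\rho\max\{x^{1/2},x^{3/2}\}\ \text{ if }r(N_i)\le r.
\end{equation}

Regard each slot as having an infinite sequence of samples. Call slot $i$ \emph{noisy at level $r$} if $\zeta_i(n)>\frac12\sqrt{n\ell_{r,i}}$ for some $n$ with $r(n)=r$. If it is dismissed after $n$ plays and is not noisy at level $r=r(n)$, then
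\begin{equation}\label{eq:quiet}
g_i>\tfrac12\sqrt{\ell_{r,i}/n}.
\end{equation}

\begin{lem}\label{lem:noise}
Given the past when a slot is opened, it is noisy at some level with probability at most $1/100$. For $t\ge0$, it is noisy at some level with $2^r\ge\rho e^t$ with probability at most $c(1+t)^{-7}$.
\end{lem}
\begin{IEEEproof}
Hoeffding's maximal inequality bounds the probability at level $r$ by
\[
2e^{-\ell_{r,i}/8}=2e^{-8}\min\{1,2^rk_{r,i}/\rho\}^8\bigl(1+\log^+(2^r/\rho)\bigr)^{-8}.
\]
By~(\ref{eq:prefix}), $\sum_{r:2^r\le\rho}2^rk_{r,i}\le2\rho+2\sum_{j<i}\sqrt{N_j}\le4\rho$. Also $\sum_{l\ge0}(1+l\log2)^{-8}<2$. The total is thus at most $12e^{-8}<1/100$. Summing over $2^r\ge\rho e^t$ gives the second claim.
\end{IEEEproof}

Now fix $T$, a labeling and a tolerance $\epsilon\ge\epsilon_0$, where $\epsilon_0$ is the largest positive gap with $Tg\le\phi(g)$, or zero if there is none. Note that $T\epsilon_0\le L_T$. Call an arm or slot \emph{good} if its gap is at most $\epsilon$, and \emph{bad} otherwise. Good slots contribute at most $T\epsilon$ to the regret, so we may assume that a bad arm exists. Every bad slot has $1\le\phi(g_i)\le L_T$.

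Let $h(i)$ be the number of good slots before slot $i$, and define
\[
\tilde G_s:=\sum_{i\text{ bad, in shell }s}\frac{2^{-h(i)}}{g_i},\qquad\Gamma:=T\epsilon+\mathcal H(\tilde G)+L_T.
\]
We will show that $R_T\le c\Gamma$. Write $\Vb$ for the sum of $S_i$ over the bad slots, and $y=y(\rho):=\log(e\rho/\Gamma)$.

\begin{lem}\label{lem:cost}
(a) At every moment of a search, $\Vb\le18\rho+cL_T+\frac12\sum_{i\text{ bad}}g_iN_i$.

(b) Let $\rho\ge\Gamma$, and consider the first $T$ steps of the phase. Let $\mathcal D$ be a fixed set of bad slots such that each $i\in\mathcal D$ is opened with probability at most $2^{-h(i)}$. Then $E\sum_{i\in\mathcal D}S_i\le c\Gamma y$.
\end{lem}
\begin{IEEEproof}
For each constant $c'$ there is a constant $c$ such that
\begin{equation}\label{eq:young}
\sqrt{c'n(\lambda+|\log(g^2n)|)}\le gn/2+c\lambda/g\qquad(n,g>0,\ \lambda\ge1),
\end{equation}
as is seen by multiplying by $g$ and substituting $w=g^2n$.

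Call a slot \emph{long} if $N_i>\rho^2$. By~(\ref{eq:prefix}), only the last opened slot can be long. For a long bad slot put $n=N_i-1$. Then $2^{r(n)}>\rho/2$, so
\[
\ell_{r(n),i}\le64\bigl(2+\log(1+\log n)\bigr)\le c\bigl(g_i\phi(g_i)+|\log(g_i^2n)|\bigr).
\]
By~(\ref{eq:last}) and~(\ref{eq:young}), it has $S_i\le g_iN_i/2+cL_T$. A slot that is not long has $S_i\le17\rho$ by~(\ref{eq:crude}). Together with~(\ref{eq:prefix}), this proves (a).

For (b), put $\lambda_s=1+\log^+(\rho/\tilde G_s)$ and $v_r=\sum_s\tilde G_s2^{-|r-s|}$, so that $\sum_rv_r\le3\|\tilde G\|$. Take a bad slot in shell $s$ with $2\le N_i\le\rho^2$, and let $n=N_i-1$ and $r=r(n)$. Since $v_r\ge\tilde G_s2^{-|r-s|}$,
\[
\ell_{r,i}\le64(\lambda_s+|r-s|)+64\log^+\frac{v_r}{2^rk_{r,i}}.
\]
Also $|r-s|\le1+|\log(g_i^2n)|$. Hence~(\ref{eq:last}) and~(\ref{eq:young}) give
\[
S_i\le\frac{g_iN_i}2+\frac{c\lambda_s}{g_i}+16\cdot2^r\sqrt{\log^+\frac{v_r}{2^rk_{r,i}}}.
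\]
Slots with the same $r$ have distinct values of $k_{r,i}$. Their last terms therefore sum to at most $16\int_0^{v_r}\sqrt{\log(v_r/t)}\,dt\le16v_r$. A slot with $N_i=1$ has $S_i\le\lambda_s/g_i$. Summing over the opened slots of $\mathcal D$, including a possible long one, and taking expectations,
\[
E\sum_{\mathcal D}S_i\le\frac12E\sum_{\mathcal D}g_iN_i+c\sum_s\tilde G_s\lambda_s+48\|\tilde G\|+cL_T.
\]
By~(\ref{eq:wald}), the first term on the right can be absorbed on the left. Finally,
$\sum_s\tilde G_s\lambda_s\le\mathcal H(\tilde G)+\|\tilde G\|\log(\rho/\|\tilde G\|)\le2\Gamma y$,
because $t\log(e\rho/t)$ increases on $(0,\rho]$.
\end{IEEEproof}

Let $\rho_0:=B\Gamma$, where $B\ge289$ is a sufficiently large universal constant. The constants $c$ in the next two proofs do not depend on $B$. Call a phase \emph{short} if it ends within $T$ of its own steps. Let $f(\rho)$ be the expected regret from bad slots in the first $T$ steps of a phase with budget $\rho$. Let $W(\rho)\le T$ be the same quantity for the whole algorithm started with budget $\rho$. Then
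\begin{equation}\label{eq:rec}
W(\rho)\le f(\rho)+E[W(\rho');\text{ short}].
\end{equation}
Let $j$ be the first good slot. Let $\mathcal E_0$ be the event that, within $T$ steps, either the search ends without opening $j$, or $j$ is opened and is noisy at some level. Apply Lemma~\ref{lem:cost}(b) to $\mathcal D=\{1,\dots,j-1\}$. With Markov's inequality and Lemma~\ref{lem:noise}, it gives
\begin{equation}\label{eq:E0}
\Pr(\mathcal E_0)\le\frac{c\log(eB)}B+\frac1{100}\le\frac2{100}\qquad(\rho\ge\rho_0).
\end{equation}
In the next two lemmas, all search quantities refer to the first $T$ steps of the phase.

\begin{lem}\label{lem:large}
If $\epsilon\ge T^{-1/2}$, then $W(\rho)\le5\rho$ for all $\rho\ge\rho_0$.
\end{lem}
\begin{IEEEproof}
Here $\rho\ge BT\epsilon\ge B\sqrt T$. By~(\ref{eq:prefix}) and~(\ref{eq:crude}), $V\le2\rho$ and $\sum_i\sqrt{N_i}\le2\rho$. Thus $f(\rho)\le4\rho$, and $\rho'\le3\rho$ in a short phase. We show that the phase is short with probability at most $4/100$.

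We first control the noise at all levels at once. Put $n_{i,r}=\min\{N_i,4^r\}$, $\tau_{i,r}=4^{-r}n_{i,r}$ and $\xi_{i,r}=2^{-r}(g_in_{i,r}-Z_i(n_{i,r}))$. Hoeffding's lemma and optional stopping give $E[\cosh(\theta\xi_{i,r})e^{-\theta^2\tau_{i,r}/8}]\le1$ for real $\theta$. As $\tau_{i,r}\le1$,
\[
e^{-\theta^2/8}E[\cosh(\theta\xi_{i,r})-1]\le E[1-e^{-\theta^2\tau_{i,r}/8}]\le\theta^2E[\tau_{i,r}]/8.
\]
Multiplying by $e^{\theta^2/8}$ and averaging over a centered normal $\theta$ of variance $2$ yields $E[e^{\xi_{i,r}^2}-1]\le cE[\tau_{i,r}]$. Since $\sum_r2^r\tau_{i,r}\le4\sqrt{N_i}$, the variable
\[
\Sigma:=\sum_r2^r\sum_i\bigl(e^{\xi_{i,r}^2}-1\bigr)
\]
has mean at most $c\rho$. So, with a larger $c$, $\Sigma\le c\rho$ outside an event $\mathcal E_1$ of probability at most $1/100$.

Suppose that the search ends within $T$ steps and neither $\mathcal E_0$ nor $\mathcal E_1$ occurs. Slot $j$ was dismissed at some level $r$. Since $\ell_r(k)$ is nonincreasing in $k$, (\ref{eq:quiet}) gives $\epsilon\ge g_j>u_r/4$. Hence $u_{\hat r}\le4\epsilon$. Put $k=|D|$. Then $k\le T$ and $k\le2\rho\,2^{-\hat r}\le\rho u_{\hat r}/4\le\rho\epsilon$. We claim that
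\begin{equation}\label{eq:avg}
\frac1k\sum_{i\in D}g_i\le cu_{\hat r}\le c\epsilon.
\end{equation}
This is clear if $\hat r=0$, as $u_0\ge8$. Otherwise let $r=\hat r-1$. Each $i\in D$ passed the test at $n=4^r$, so $2^rg_i\le\sqrt{\ell_{r,i}}+\xi_{i,r}$. The $l$-th slot of $D$ has $k_{r,i}\ge l$. Using $\sum_{l\le k}\log(k/l)\le k$, and then Jensen's inequality, we obtain
\[
\frac1k\sum_{i\in D}\ell_{r,i}\le3\ell_{\hat r}(k),\qquad
\frac1k\sum_{i\in D}\xi_{i,r}^2\le\log\Bigl(1+\frac{\Sigma}{2^rk}\Bigr)\le c\,\ell_{\hat r}(k).
\]
The Cauchy--Schwarz inequality now gives~(\ref{eq:avg}).

In its first $T$ steps, the commitment plays each slot at most $\lceil T/k\rceil\le2T/k$ times. By~(\ref{eq:avg}) and Doob's inequality, the maximum of its total shortfall over these steps has conditional mean at most
\[
cT\epsilon+c\sqrt{kT}\le cT\epsilon+c\sqrt{\rho T\epsilon}\le c\rho/\sqrt B.
\]
For large $B$, the commitment thus ends within $T$ steps with conditional probability at most $1/100$. This proves the bound $4/100$. By~(\ref{eq:rec}), the finite number $w=\sup_{\rho\ge\rho_0}W(\rho)/\rho$ satisfies $w\le4+0.12w$, so $w\le5$.
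\end{IEEEproof}

When $\epsilon<T^{-1/2}$, a good slot may be dismissed by mistake after very many plays, which inflates the budget. We then need a bound that grows only polylogarithmically in $\rho$.

\begin{lem}\label{lem:small}
If $\epsilon<T^{-1/2}$, then $W(\rho)\le c\Gamma y^4$ for all $\rho\ge\rho_0$. Moreover, for all $\rho\ge1$ and $t\ge0$,
\begin{equation}\label{eq:jump}
\Pr\{\text{the phase is short, its last search slot is good, and }\rho'>e^t\rho\}\le c(1+t)^{-7}.
\end{equation}
\end{lem}
\begin{IEEEproof}
By~(\ref{eq:quiet}), a good slot dismissed after $n\le T$ plays is noisy at level $r(n)$. So the number $F$ of dismissed good slots satisfies $\Pr\{F\ge l\}\le100^{-l}$, and slot $i$ is opened with probability at most $100^{-h(i)}$. In particular, the expected number of opened good slots is at most $2$.

Let $r$ be the level at which the last slot is dismissed. By~(\ref{eq:prefix}) and~(\ref{eq:crude}), $\rho'\le19\rho\max\{1,2^r/\rho\}^{3/2}$. For $t\ge12$, the event in~(\ref{eq:jump}) therefore requires an opened good slot that is noisy at a level with $2^r\ge\rho e^{t/2}$. Lemma~\ref{lem:noise} proves~(\ref{eq:jump}).

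Now let $\rho\ge\rho_0$. Lemma~\ref{lem:cost}(b) applies to all bad slots, so $E\Vb\le c\Gamma y$. This bounds their regret in the search. The commitment adds to it only on the event $\mathcal E$ that the search ends within $T$ steps and $D$ contains a bad slot. We claim that on $\mathcal E$,
\begin{equation}\label{eq:v}
v:=\Vb/\rho\ge(1+17F)^{-3}.
\end{equation}
We may assume $v<1$. A bad slot $i\in D$ has $2^{\hat r}\le\sqrt{N_i}\le\Vb$, so $u_{\hat r}\ge8/\Vb$. Let $r$ now be the highest level reached and $x=2^r/\rho$. From $u_r\ge u_{\hat r}$ and~(\ref{eq:crude}), we get $x\le v\max\{x,1/x\}^{1/2}$. This forces $x<1$ and $x\le v^{2/3}$. By~(\ref{eq:crude}), every slot has $S_i\le17\rho v^{1/3}$. Thus $\rho\le V\le\rho v+17F\rho v^{1/3}$, which proves~(\ref{eq:v}). Consequently,
\[
\Pr(\mathcal E)\le\Pr\{F\ge y\}+\Pr\{v\ge(18y)^{-3}\}\le cy^4\Gamma/\rho,
\]
and so $f(\rho)\le c\Gamma y^4$.

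A short phase lies in $\mathcal E_0$, so it has probability at most $2/100$. Put $J=\log(\rho'/\rho)$. If the last search slot is bad, then $\rho'\le2\rho+\Vb$, where $E\Vb\le c\rho$. Together with~(\ref{eq:jump}), this gives $E[J^4;\text{ short}]\le c$. Since $y\ge\log(eB)$, for large $B$,
\[
E[y(\rho')^4;\text{ short}]\le0.16\,y^4+8E[J^4;\text{ short}]\le y^4/2.
\]
By~(\ref{eq:rec}), the finite number $w=\sup_{\rho\ge\rho_0}W(\rho)/(\Gamma y^4)$ satisfies $w\le c+w/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Fix $B$ and run the algorithm from $\rho=1$ for $T$ steps. Call a phase \emph{early} if its budget is below $\rho_0$. Early budgets sum to less than $2\rho_0$, so early commitments have expected regret at most $4\rho_0$. By Step 2.4, the totals $V$ of all early phases but the last sum to less than $\rho_0$. Applying Lemma~\ref{lem:cost}(a) to the last one,
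\[
\sum_{\text{early}}\Vb\le19\rho_0+cL_T+\frac12\sum_{\text{early}}\sum_{i\text{ bad}}g_iN_i.
\]
Whether a play belongs to an early search is known before the play, so~(\ref{eq:wald}) also holds for these sums. Hence
\begin{equation}\label{eq:early}
E\sum_{\text{early}}\sum_{i\text{ bad}}g_iN_i\le E\sum_{\text{early}}\Vb\le c\rho_0.
\end{equation}

Let $\rho^\dagger$ be the first budget that is at least $\rho_0$. All expectations below are restricted to the event that it is reached by time $T$. The remaining regret from bad slots is at most $E[W(\rho^\dagger)]$. We have $\rho^\dagger\le2\rho_0+S^\dagger$, where $S^\dagger$ is the shortfall of the last slot of the preceding search. By~(\ref{eq:early}), $E[S^\dagger;\text{ that slot is bad}]\le c\rho_0$.

Suppose $\epsilon\ge T^{-1/2}$. If that slot is good, $S^\dagger$ is at most $T\epsilon$ plus the absolute value of a centered reward or cost sum over an interval of $\{1,\dots,T\}$. By Doob's inequality, the largest such value has mean at most $c\sqrt T\le c\Gamma$. Thus $E\rho^\dagger\le c\Gamma$, and Lemma~\ref{lem:large} gives $E[W(\rho^\dagger)]\le c\Gamma$.

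Suppose $\epsilon<T^{-1/2}$. Apply~(\ref{eq:jump}) to each early phase with $t+\log(\rho_0/\rho)$ in place of $t$. As budgets at least double,
\[
\Pr\{\rho^\dagger>e^t\rho_0\}\le ce^{-t}+c\sum_{l\ge0}(1+t+l\log2)^{-7}\le c(1+t)^{-6}.
\]
Thus $E[y(\rho^\dagger)^4]\le c$, and Lemma~\ref{lem:small} gives $E[W(\rho^\dagger)]\le c\Gamma$.

We have proved $R_T\le c\Gamma$ for every labeling. If $h$ good arms precede a bad arm, the weights $2^{-h(i)}$ of its slots sum to at most $2^{1-h}$. So $\tilde G\le2G(0)$, and the choice $\epsilon=\epsilon_0$ gives the second bound of the theorem.

Under a uniform labeling, $h$ is uniform on $\{0,\dots,m(\epsilon)\}$. Thus $E\tilde G\le4G(\epsilon)/m(\epsilon)$, and $E\mathcal H(\tilde G)\le4H(\epsilon)$ by concavity. Hence $\bar R_T\le c(T\epsilon+H(\epsilon)+L_T)$ for $\epsilon\ge\epsilon_0$. This extends to $\epsilon<\epsilon_0$, because $H$ is nonincreasing and $T\epsilon_0\le L_T$. Finally, $\sum_t\Pr\{I_t\notin A_f^*\}\le\sup_TR_T/g_{\min}$.
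\end{IEEEproof}

\section{Almost Instance Optimality}\label{sec:lower}

\subsection{Lower Bound for the Informed Player}

An informed player might recognize an optimal arm by a feature unrelated to its gap, such as the support of its law. A comparison with that player therefore needs some condition. For $\kappa\ge1$, call an instance \emph{$\kappa$-regular} if its laws are mutually absolutely continuous and
\[
\Bigl(\int\Bigl|\log\frac{d\nu_a}{d\nu_b}\Bigr|^4d\nu_a\Bigr)^{1/4}\le\kappa\max\{g_a,g_b\}\qquad\text{for all }a,b\in A.
\]
Unconstrained Bernoulli bandits with means in $[1/4,3/4]$ are $4$-regular. A CMAB with independent Bernoulli rewards and costs, with means in that interval, is $8\lambda$-regular if $|\mu_a-\mu^*|+|C_a-C_{a^*}|\le\lambda g_a$ for some $a^*\in A_f^*$ and all $a$.

\begin{thm}\label{thm:lower}
For every $\kappa$-regular instance and every $T\ge1$,
\[
\Psi_T\le c\kappa^2R_T^*+L_T.
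\]
Consequently, CAPT-C satisfies~(\ref{eq:main}).
\end{thm}

Call an algorithm \emph{symmetric} if relabeling the instance relabels the law of its history in the same way. Any algorithm becomes symmetric if it first permutes the labels uniformly at random, and its regret is then the average regret of the original. In this section, $N_a$ is the total number of plays of arm $a$ and $P$ is the law of the history. We use the standard identity $\KL(P,Q)=\sum_aE[N_a]\KL(\nu_a,\nu'_a)$, where $Q$ is the law of the history under another instance $\nu'$ (see~\cite{gms}).

Suppose the log-likelihood ratio of two arms has $L^4$ norm at most $d$ under both of their laws. Since $|\alpha-\beta|\le\max\{\alpha,\beta\}|\log(\alpha/\beta)|$ for positive $\alpha,\beta$,
\begin{equation}\label{eq:kl}
\KL(\nu_a,\nu_b)+\KL(\nu_b,\nu_a)\le2d^2.
\end{equation}

\begin{lem}\label{lem:window}
There is a universal $\eta\in(0,1/4]$ with the following property. Consider a symmetric algorithm with a finite or infinite horizon. Let $z\ne b$ be arms whose log-likelihood ratio has $L^4$ norm at most $d$ under both laws. Suppose that $P\{N_z\ge d^{-2}\}\ge p>0$ and $d^2E[N_b]\le px<\infty$. Then $x\ge\eta/64$. If moreover $x\ge1$ and $\KL(P,Q)\le4px$, then
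\[
Q\{N_b\in\mathcal J(d,x)\}\ge\frac p{16}e^{-65x},\qquad\mathcal J(d,x):=\Bigl[\frac{\eta}{8xd^2},\frac{16x}{d^2}\Bigr].
\]
\end{lem}
\begin{IEEEproof}
Put $n_0=\eta/((1+x)d^2)$. We first show that
\begin{equation}\label{eq:reach}
P\{N_b\ge n_0/4\}\ge p/8.
\end{equation}
By symmetry, $b$ and $z$ are equally likely to be the first of the two to be played. Hence $P\{N_b\ge1\}\ge p/2$, which settles the case $n_0<1$.

Otherwise let $n=\lfloor n_0\rfloor$. Let $P'$ be the law of the history when $\nu_b$ and $\nu_z$ are exchanged, and let $\Lambda_t$ be the log-likelihood ratio of $P$ to $P'$ up to time $t$. Let $M_t$ count the plays of $b$ and $z$ together. Let $\sigma$ be the first time that $M_t=n$ or $|\Lambda_t|>1$, or the horizon if there is no such time. Exchanging the two labels in a history maps $P$ to $P'$ and $\Lambda$ to $-\Lambda$, and preserves $\sigma$. Therefore
\[
P\{\sigma\ge t,I_t=z\}\le eP'\{\sigma\ge t,I_t=z\}=eP\{\sigma\ge t,I_t=b\},
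\]
and so $E[M_\sigma]\le(1+e)E[N_b]$.

By~(\ref{eq:kl}), the predictable part of $\Lambda_\sigma$ lies in $[0,2nd^2]\subseteq[0,1/2]$. Its martingale part has at most $n$ nonzero increments $\delta_t$, each of conditional $L^4$ norm at most $2d$. By the inequalities of Markov, Burkholder and Cauchy--Schwarz,
\[
P\{|\Lambda_\sigma|>1\}\le cE\Bigl(\sum_{t\le\sigma}\delta_t^2\Bigr)^2\le cnE\sum_{t\le\sigma}\delta_t^4\le cnd^4E[M_\sigma]\le c\eta p.
\]
Choose $\eta$ so that this is at most $p/2$. As $n\le d^{-2}$, the event $\{M_\sigma=n,|\Lambda_\sigma|\le1\}$ has probability at least $p/2$. On it, one of the two arms has at least $n/2$ plays by time $\sigma$. By the same exchange argument, this is at most $e$ times as likely for $z$ as for $b$. Since $2(1+e)<8$, (\ref{eq:reach}) follows.

From~(\ref{eq:reach}), $x(1+x)\ge\eta/32$, so $x\ge\eta/64$. If $x\ge1$, then~(\ref{eq:reach}) and Markov's inequality give $\alpha:=P\{N_b\in\mathcal J(d,x)\}\ge p/16$. Let $\beta$ be the probability of the same event under $Q$. Data processing gives $4px\ge\alpha\log(\alpha/\beta)-\alpha$. Thus $\beta\ge\alpha e^{-1-64x}$.
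\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Take any symmetric algorithm, with regret $R$ at horizon $T$. Extend it as follows: draw $U$ uniformly from $\{1,\dots,T\}$ and play $I_U$ another $T$ times. The extended algorithm is symmetric and has $\sum_ag_aE[N_a]=2R$.

Set $\epsilon=\max\{2R/T,T^{-1/2}\}$ and $p=1/(2m(\epsilon))$. By Markov's inequality, $g_{I_U}\le\epsilon$ with probability at least $1/2$. So some arm $z$ with $g_z\le\epsilon$ has $P\{N_z\ge T\}\ge p$. For each $b$ with $g_b>\epsilon$, put
\[
d_b=\kappa g_b,\qquad x_b=d_b^2E[N_b]/p.
\]
Lemma~\ref{lem:window} applies to $z$ and $b$, because $d_b^{-2}\le T$. In each shell containing such arms, choose a representative with the smallest $x_b$. We claim that for $x\ge1$, the set $\mathcal B$ of representatives with $x_b\le x$ satisfies
\begin{equation}\label{eq:count}
|\mathcal B|\le e^{cx}.
\end{equation}

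Let $b_0$ have the largest gap in $\mathcal B$. Let $Q$ be the law of the history when arm $b_0$ is given the law $\nu_z$. For another $b\in\mathcal B$, let $Q_b$ be the law when arm $b$ is given $\nu_z$ and arm $b_0$ is given $\nu_b$; this is the replacement used in~\cite{akl}. By~(\ref{eq:kl}), $\KL(P,Q)\le2px$ and $\KL(P,Q_b)\le4px$. The instances behind $Q$ and $Q_b$ differ only by exchanging the labels $b$ and $b_0$. Symmetry and Lemma~\ref{lem:window} thus give
\[
Q\{N_{b_0}\in\mathcal J(d_b,x)\}=Q_b\{N_b\in\mathcal J(d_b,x)\}\ge pe^{-65x}/16.
\]
On the other hand, $P\{N_{b_0}\ge d_{b_0}^{-2}\}\le px$. Every event $\mathcal E$ satisfies $(\sqrt{P(\mathcal E)}-\sqrt{Q(\mathcal E)})^2\le\KL(P,Q)$, so
\[
Q\{N_{b_0}\ge d_{b_0}^{-2}\}\le6px.
\]
The representatives lie in distinct shells. Hence all but $c\log(2x)$ of the intervals $\mathcal J(d_b,x)$ lie in $[d_{b_0}^{-2},\infty)$, and no point belongs to more than $c\log(2x)$ of them. It follows that $|\mathcal B|\le c\log(2x)(1+96xe^{65x})$, which proves~(\ref{eq:count}).

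Order the representatives so that $x_{(1)}\le x_{(2)}\le\cdots$. By~(\ref{eq:count}) and $x_{(l)}\ge\eta/64$, we have $\log(2el^2)\le cx_{(l)}$. In~(\ref{eq:gibbs}), give the shell of the $l$-th representative the weight $q_s=1/(2l^2)$. Then
\[
H(\epsilon)\le\frac c{m(\epsilon)}\sum_{b:g_b>\epsilon}\frac{x_b}{g_b}=2c\kappa^2\sum_{b:g_b>\epsilon}g_bE[N_b]\le4c\kappa^2R.
\]
Let $\epsilon'$ be the largest gap not exceeding $\epsilon$, so that $H(\epsilon')=H(\epsilon)$. Either $T\epsilon'\le2R$, or $\epsilon'\le T^{-1/2}$ and then $T\epsilon'\le L_T$. Hence $\Psi_T\le c\kappa^2R+L_T$. Taking the infimum over algorithms completes the proof.
\end{IEEEproof}

\subsection{The Additive Term Is Necessary}

For $s\ge2$, let $\nu^{(s)}$ be the unconstrained instance with two Bernoulli arms of means $1/2$ and $1/2-2^{-s}$. All these instances have $\mu^*=1/2$, and $R_T^*\le c\,2^s$ for every $T$ by the two-arm bound of~\cite{bpr}. The next theorem therefore shows that no horizon-free algorithm satisfies~(\ref{eq:main}) with $o(\phi(g_{\min}))$ in place of $L_T$.

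\begin{thm}\label{thm:loglog}
There are universal constants $c_0>0$ and $k_0$ such that the following holds for every horizon-free algorithm, even a randomized one that knows $\mu^*=1/2$. If $k\ge k_0$, then for all but at most $\sqrt k$ integers $s\in[2,k]$,
\[
\sup_T\bar R_T(\nu^{(s)})\ge c_0\,\phi(2^{-s}).
\]
\end{thm}
\begin{IEEEproof}
Symmetrize the algorithm. Let $N$ be the number of plays of the second arm over infinite horizon. The log-likelihood ratio of the two arms is bounded by $d_s=4\cdot2^{-s}$. Under $\nu^{(s)}$, put $x_s=d_s^2E[N]=16\cdot2^{-s}\sup_T\bar R_T(\nu^{(s)})$. Let $Q$ be the law of the history when both means are $1/2$.

Suppose $x_s\le x$, where $x\ge1$. The first arm is then played infinitely often, and the divergence from $Q$ is at most $2x$. Lemma~\ref{lem:window} with $p=1$ gives $Q\{N\in\mathcal J(d_s,x)\}\ge e^{-65x}/16$. No point lies in more than $c\log(2x)$ of these intervals. So at most $e^{c_1x}$ values of $s$ have $x_s\le x$, for a universal $c_1$. Take $x=(\log k)/(2c_1)$, and note that $\phi(2^{-s})\le2^s\log k$ when $s\le k$ and $k$ is large.
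\end{IEEEproof}

\subsection{Example}

Suppose that one arm is optimal and all others have gap $g$. The entropy is zero, and the regret of CAPT-C is at most $c(|A|+\log\log(e^e/g))/g$ under every labeling. In the unconstrained case, the bound of~\cite{gms} is of order $|A|\log(e/g)/g$.

Next consider a trade-off in which reward and cost rise together. The arms are $a=-n,\dots,n$, with independent Bernoulli rewards and costs of means $\mu_a=C_a=1/2+a/(4n)$, and $C=1/2$. Arm $0$ is optimal and meets the cost limit with equality. The gaps are $|a|/(4n)$, and the instance is $16$-regular.

For $1/n\le\epsilon\le1/100$, we have $m(\epsilon)=\Theta(n\epsilon)$. There are $\Theta(\log(1/\epsilon))$ occupied shells above $\epsilon$. Each has $G_s(\epsilon)=O(n)$, and all but a bounded number have $G_s(\epsilon)=\Theta(n)$. Hence
\[
H(\epsilon)=\Theta\bigl(\epsilon^{-1}\log(1/\epsilon)\log\log(1/\epsilon)\bigr).
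\]
For $\epsilon<1/n$, likewise, $H(\epsilon)=\Theta(n\log n\log\log n)$. In the two ranges below, $L_T$ is of lower order than $\Psi_T$. So, for $n$ and $T$ above a universal constant, both $R_T^*$ and the average regret of CAPT-C are
\[
\Theta\bigl(\sqrt{T\log T\log\log T}\bigr)\ \text{ if }T\le n^2,\qquad\Theta(n\log n\log\log n)\ \text{ if }T\ge n^3.
\]
The iterated logarithms here come from the entropy, and even the informed player pays them.

\section{Concluding Remark}

On regular instances, knowing the optimal value is as useful for regret as knowing all the distributions and the horizon, apart from a factor depending only on $\kappa$ and one iterated-logarithm term. We have not tried to optimize the constants.

Two questions remain. Theorem~\ref{thm:upper} holds without regularity, but it need not be tight there: an arm that is barely infeasible and has a reward far above $\mu^*$ can be rejected quickly through its reward. Also, Theorem~\ref{thm:loglog} concerns horizon-free algorithms, and we have not determined the best additive term when the horizon is given.

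\end{document}
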